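# Density estimation under weak α-dependence. A sharp condition and non-localized bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean integrated square error for the marginal density of a real-valued stationary sequence, when dependence is measured through conditional distribution functions. Dedecker and Prieur (2005) obtained the rates of the independent case, for integrable kernels of bounded variation and for localized bases, when their coefficients $\beta(k)$ are summable. We prove these rates under a strictly weaker condition. It holds in particular if $\sum\sqrt{\alpha(k)/k}<\infty$, where $\alpha(k)$ is the weak $\alpha$-coefficient between the whole past and one future variable. For classes defined by a nonincreasing bound on $\alpha(k)$, convergence of this series is also necessary, whatever the estimator. Thus summability of $\alpha(k)$ is not enough. Our variance bounds extend to the sinc kernel and to bases satisfying an $\mathbb L^2$ Bernstein inequality, such as the trigonometric basis. For that basis and for a large class of kernels, we also find the exact asymptotic integrated variance.

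*Mathematics Subject Classifications:* 62G07, 62C20, 60G10, 60E15

*Key words or phrases:* Dependence coefficients – Covariance inequalities – Density estimation – Trigonometric basis – Minimax lower bounds

## 1. Introduction and definitions

Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary real-valued sequence, whose marginal law $P$ has density $f$ and distribution function $F$. For a variable $X$ with law $P$ and a σ-algebra $\mathcal M$, let $F_{X|\mathcal M}$ be the conditional distribution function of $X$. Three of the coefficients studied by Dedecker and Prieur (2005) are

$$\begin{aligned}
\tau(\mathcal M,X)&=\int\|F_{X|\mathcal M}(t)-F(t)\|_1\,dt,\\
\alpha(\mathcal M,X)&=\sup_t\|F_{X|\mathcal M}(t)-F(t)\|_1,\\
\beta(\mathcal M,X)&=\big\|\sup_t|F_{X|\mathcal M}(t)-F(t)|\,\big\|_1 .
\end{aligned}$$

The second one goes back to Rio (2000). They involve only half-lines, and they tend to zero for many processes that are not mixing. With $\mathcal M_0=\sigma(X_i,i\le0)$, we put

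$$\beta(k)=\beta(\sigma(X_0),X_k),\qquad\alpha(k)=\alpha(\mathcal M_0,X_k),\qquad\tau(k)=\tau(\mathcal M_0,X_k).$$

For a Markov chain, $\mathcal M_0$ may be replaced by $\sigma(X_0)$.

For mixing sequences, the mean integrated square error (MISE) of density estimators is well understood. Viennet (1997) recovered the iid rate $n^{-2s/(2s+1)}$ for densities of smoothness $s$ when the β-mixing coefficients are summable. Rio (2000, Theorems 1.2 and 1.3) gave the corresponding variance bounds for summable strong mixing coefficients. The main statistical result of Dedecker and Prieur (2005, Section 5) reaches the same rate without mixing, under

$$\sum_{k\ge1}\beta(k)<\infty. \tag{1.1}$$

It requires an integrable kernel of bounded variation, or a well localized basis.

Later work has kept these restrictions or imposed faster decay. Dedecker and Merlevède (2017) treat $\mathbb L^p$-risks. For $p=2$ they need summable β-coefficients, and they single out the trigonometric basis as a difficult case in their setting. Lerasle (2009) obtains adaptive wavelet estimators under a polynomial condition on τ which implies (1.1). Ammous, Dedecker and Duval (2023) study an adaptive Fourier estimator, which has a logarithmic loss, for geometrically τ-mixing sequences.

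This leaves two questions. Can β be replaced by the weak coefficient α, as it can for mixing coefficients? Is localization needed? We answer both for the quadratic risk, the smoothness being known.

The answer to the first question differs from the mixing case. The right condition is not the summability of $\alpha(k)$, but

$$\sum_{k\ge1}\sqrt{\frac{\alpha(k)}k}<\infty. \tag{1.2}$$

In Theorem 1 (Section 5.2) we obtain variance bounds of the iid order under a condition (C) which follows from either (1.1) or (1.2). Thus $\alpha(k)=O(k^{-\gamma})$ with $\gamma>1$ is enough, whereas deducing (1.1) from the comparison of the coefficients requires $\gamma>2$. Section 4 gives Markov chains that satisfy (C) and not (1.1).

In Theorem 3 (Section 6) we prove the converse. If $(a_k)$ is nonincreasing, the iid rate is attainable uniformly over the sequences with $\alpha(k)\le a_k$ if and only if $\sum\sqrt{a_k/k}<\infty$. We also show that the whole past has to be used. If only $\alpha(\sigma(X_0),X_k)\le a_k$ is assumed, the necessary and sufficient condition becomes $\sum\sqrt{a_k}<\infty$.

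As for the second question, Theorem 1 covers every kernel whose squared Fourier transform has an integrable monotone majorant. It also covers every orthonormal system satisfying an $\mathbb L^2$ Bernstein inequality, for instance the trigonometric and Hermite systems. In Theorem 2 (Section 5.3) we consider the trigonometric basis, and the above kernels when their Fourier transform is almost everywhere continuous. Under (C), the integrated variance is then equivalent to its iid value multiplied by $\sum_{k\in\mathbb Z}\mathbb P(X_0=X_k)$.

The upper bounds combine the inequality of Lemma 1 with a dyadic argument. The latter is modelled on the treatment by Peligrad and Utev (2005) of the condition of Maxwell and Woodroofe (2000). The lower bounds come from a hierarchical construction in which observations merge at every time scale.

### 1.1. The dependence condition

The upper bounds use only the averaged coefficient

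$$\bar\alpha(k)=\int\|F_{X_k|\mathcal M_0}(t)-F(t)\|_1\,P(dt)\le\alpha(k).$$

It is nonincreasing in $k$, by stationarity and Jensen's inequality.

**Definition 1.** *For $j\ge0$ and $n\ge1$, let*

$$\delta_j=\min\Big\{\sum_{2^j<k<2^{j+2}}\beta(k),\ \sqrt{2^j\bar\alpha(2^j)}\Big\},$$

$$V_n=\min\Big\{1+2\sum_{k=1}^{n-1}\beta(k),\ 420\Big(1+\sum_{2^j\le n}\delta_j\Big)^2\Big\}.$$

*Condition* (C) *is $\sum_{j\ge0}\delta_j<\infty$. It implies that $(V_n)$ is bounded.*

We write $BV_0$ for the set of left-continuous functions of bounded variation that tend to zero at $\pm\infty$, and $\|d\psi\|$ for the total variation of $\psi$. The Fourier transform is $\hat g(u)=\int e^{iux}g(x)dx$.

## 2. Covariance inequalities

**Lemma 1.** *Let $Q$ be a probability on $\mathbb R$ with distribution function $F_Q$. Let $H=F_Q-F$ and $d=\int|H|\,dP$. Then $\|H\|_\infty^2\le2d$. Moreover there is a positive measure $\mu$, of mass at most $8d$, such that for all $\psi$ in $BV_0$,*

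$$(Q(\psi)-P(\psi))^2\le\tfrac12\|d\psi\|\,\mu(|\psi|). \tag{2.1}$$

*Remark 1.* The first assertion is the classical comparison of the Kolmogorov and Kantorovich distances; see (3.2) in Dedecker and Prieur (2005). The point of (2.1) is that one measure $\mu$ serves for every $\psi$. The proof uses only the one-sided bound $dH\ge-dP$. One-sided bounds play a similar role in interpolation estimates for conservation laws (Nessyahu and Tadmor (1992)).

*Proof of Lemma 1.* Let $G=H|H|$. By the chain rule for functions of bounded variation, $dG=\vartheta\,dH$, where

$$\vartheta(t)=2\int_0^1|(1-u)H(t-)+uH(t)|\,du.$$

Outside a countable set, which is $P$-negligible, $\vartheta=2|H|$. Since $dH\ge-dP$, we get $dG\ge-2|H|\,dP$. The negative part of $dG$ therefore has mass at most $2d$. The positive part has the same mass, because $G$ vanishes at $\pm\infty$. Hence $\|G\|_\infty\le2d$, and $\mu=2|dG|$ has mass at most $8d$.

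For real $x,y$ one has $(x-y)^2\le2\big|x|x|-y|y|\big|$. Consequently $(Q(I)-P(I))^2\le\mu(I)$ for every interval $I=\,]a,b]$.

Let $\psi$ be a left-continuous step function with compact support. Cutting its positive and negative parts into horizontal layers, we write $\psi=\sum c_l\mathbb 1_{I_l}$ with

$$\sum|c_l|=\tfrac12\|d\psi\|\qquad\text{and}\qquad\sum|c_l|\mathbb 1_{I_l}=|\psi|.$$

Then (2.1) follows from the Cauchy–Schwarz inequality.

For a general $\psi$, let $\psi_N$ equal $\psi(i2^{-N})$ on each interval $]i2^{-N},(i+1)2^{-N}]\subset\,]-N,N]$, and zero elsewhere. Then $\|d\psi_N\|\le\|d\psi\|$, and $\psi_N\to\psi$ pointwise and boundedly. Dominated convergence gives (2.1). □

**Definition 2.** *Let $\pi$ be a σ-finite Borel measure on $\mathbb R$, and $(\psi_z)$ a jointly measurable family in $BV_0$. The family is localized with constant $D$ if*

$$\sup_x\int\|d\psi_z\|\,|\psi_z(x)|\,\pi(dz)\le D.$$

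*We associate with it the variables $Y_k=(\psi_z(X_k)-P(\psi_z))_z$, with values in $\mathbb L^2(\pi)$. The inner product and norm of this space are written $\langle\cdot,\cdot\rangle$ and $|\cdot|_\pi$.*

**Proposition 1.** *For a localized family with constant $D$, we have $\mathbb E|Y_0|_\pi^2\le D/2$ and, for $k\ge1$,*

1. $|\mathbb E\langle Y_0,Y_k\rangle|\le D\beta(k)$.
2. $\mathbb E\,|\mathbb E(Y_k|\mathcal M_0)|_\pi^2\le4D\bar\alpha(k)$.

*Proof.* The first bound follows from $|\psi_z|\le\|d\psi_z\|/2$. Item 1 is due to Dedecker and Prieur (2005). Their Proposition 1 gives

$$|\mathrm{Cov}(\psi_z(X_0),\psi_z(X_k))|\le\|d\psi_z\|\,\mathbb E\big(|\psi_z(X_0)|\sup_t|F_{X_k|\sigma(X_0)}(t)-F(t)|\big),$$

and we integrate in $z$.

For item 2, integrate (2.1) in $z$. For every probability $Q$,

$$\int(Q(\psi_z)-P(\psi_z))^2\,\pi(dz)\le4D\int|F_Q-F|\,dP.$$

Apply this to the conditional law of $X_k$ given $\mathcal M_0$, and take expectations. □

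## 3. Comparison of conditions

**Proposition 2.** *We have*

$$\sum_{2^j\le n}\delta_j\le2\sum_{k=1}^n\sqrt{\frac{\bar\alpha(k)}k}\qquad\text{and}\qquad\beta(k)\le\sqrt{2\alpha(\sigma(X_0),X_k)}. \tag{3.1}$$

*Condition* (C) *holds in each of the following cases.*

1. *(1.1) or (1.2) holds.*
2. *$f$ is bounded and $\sum k^{-1/2}\tau(k)^{1/2}<\infty$.*
3. *$f$ is square integrable and $\sum k^{-1/2}\tau(k)^{1/3}<\infty$.*

*Remark 2.* The sufficient conditions of Dedecker and Prieur (2005) in cases 2 and 3 are the same series without the factor $k^{-1/2}$, with $\sigma(X_0)$ in place of $\mathcal M_0$. The coupling bounds of their Sections 4.1–4.3 are valid for the whole past. In those examples, when $\tau(k)=O(k^{-\gamma})$, the requirement drops from $\gamma>2$ to $\gamma>1$ for bounded $f$, and from $\gamma>3$ to $\gamma>3/2$ for square integrable $f$.

*Proof of Proposition 2.* By monotonicity,

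$$\sqrt{2^j\bar\alpha(2^j)}\le2\sum_{2^{j-1}<k\le2^j}\sqrt{\bar\alpha(k)/k}.$$

This proves the first inequality in (3.1). The second follows from $\|H\|_\infty^2\le2d$ and Jensen's inequality. Since also $\sum\delta_j\le2\sum\beta(k)$, case 1 is settled. In case 2, use $\bar\alpha(k)\le\|f\|_\infty\tau(k)$.

In case 3, with the notation of Lemma 1,

$$d^2\le\|f\|_2^2\|H\|_\infty\|H\|_1\le\|f\|_2^2\sqrt{2d}\,\|H\|_1.$$

So $d^3\le2\|f\|_2^4\|H\|_1^2$, and Jensen's inequality gives $\bar\alpha(k)^3\le2\|f\|_2^4\tau(k)^2$. □

## 4. Example: Markov chains satisfying (C) and not (1.1)

**Proposition 3.** *For every density $f$ and every $\gamma$ in $]1,2]$, there is a stationary Markov chain with marginal density $f$ such that $\bar\alpha(k)=O(k^{-\gamma})$ and $\beta(k)\ge ck^{-\gamma/2}$ for some $c>0$.*

*Proof.* Let $q_l=2^{-l/\gamma}$. Let $(Z_k)$ be the stationary chain, uniform on $[0,1]$, whose binary digits evolve independently as follows: at each step, digit $l$ is replaced by a fresh fair bit with probability $q_l$.

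If the first digit 1 of $z$ is in position $j$, let $\Psi(z)$ be obtained by exchanging digits $j+1$ and $2j$. Up to a null set, $\Psi$ is an involution preserving Lebesgue measure. Hence $U_k=\Psi(Z_k)$ is a Markov chain with uniform marginal. The chain $X_k=F^{-1}(U_k)$ has the same coefficients $\bar\alpha$ and $\beta$, so it is enough to study $(U_k)$.

Define $Z_k^*$ with the same replacements as $Z_k$, starting from an independent copy of $Z_0$, and put $U_k^*=\Psi(Z_k^*)$. Let $e$ be the position of the first digit not replaced during steps $1,\dots,k$. Then $Z_k$ is independent of $e$, and it shares its first $e-1$ digits with $Z_k^*$.

Let $j$ be the position of the first 1 of $Z_k$. If $2j<e$, then $|U_k-U_k^*|\le2^{1-e}$. The opposite event has conditional probability at most $2^{1-e/2}$, and on it both $U_k$ and $U_k^*$ lie in $[0,2^{1-e/2}]$. Since $U_k^*$ is uniform and independent of the past,

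$$\bar\alpha(k)\le\mathbb E|U_k-U_k^*|\le6\,\mathbb E(2^{-e})\le6\sum_{l\ge1}2^{-l}(1-q_l)^k=O(k^{-\gamma}).$$

Now fix $j\ge2$. Given $Z_0$, the probabilities that $U_k$ falls in the two halves of $[2^{-j},2^{1-j}]$ differ by

$$(1-q_{2j})^k\,\mathbb P\big(Z_k\in[2^{-j},2^{1-j}]\,\big|\,Z_0\big).$$

Therefore $4\beta(k)\ge2^{-j}(1-q_{2j})^k$. It remains to take $2^j$ of order $k^{\gamma/2}$. □

## 5. MISE under Condition (C)

### 5.1. Variance inequalities

For a localized family, put $v_n=n^{-1}\mathbb E|Y_1+\dots+Y_n|_\pi^2$.

**Proposition 4.** *For every localized family with constant $D$, we have $v_n\le DV_n$. If* (C) *holds, then $v_n$ has a limit $v_\infty$, and $|v_n-v_\infty|\le D\varepsilon_n$, where $\varepsilon_n\to0$ depends only on $(\delta_j)$.*

*Proof.* After rescaling $\pi$, assume $D=1$. The bound $v_n\le1+2\sum_{k<n}\beta(k)$ is immediate from Proposition 1.

For $L=2^i$ and an integer $u\ge1$, let

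$$\Gamma_L(u)=\frac1L\,\mathbb E\Big\langle\sum_{-L<k\le0}Y_k,\sum_{(u-1)L<k\le uL}Y_k\Big\rangle .$$

By stationarity, for every positive integer $p$,

$$v_{pL}=v_L+2\sum_{u=1}^{p-1}\Big(1-\frac up\Big)\Gamma_L(u). \tag{5.1}$$

Suppose that $L\le2^j\le(u-1)L$ and $(u+1)L\le2^{j+2}$. The lags occurring in $\Gamma_L(u)$ lie in $]2^j,2^{j+2}[$, and each occurs at most $L$ times. So $|\Gamma_L(u)|\le\sum_{2^j<k<2^{j+2}}\beta(k)$. On the other hand, we may condition the second sum on $\mathcal M_0$ and apply item 2 of Proposition 1. This gives

$$|\Gamma_L(u)|\le\frac1L\sqrt{Lv_L}\cdot2L\sqrt{\bar\alpha(2^j)}\le2\sqrt{v_L}\sqrt{2^j\bar\alpha(2^j)}.$$

Combining the two bounds,

$$|\Gamma_L(u)|\le2\max(1,\sqrt{v_L})\,\delta_j. \tag{5.2}$$

For $u=2$ and $u=3$ one may take $j=i$. For any $u\ge2$ one may take the integer $j\ge i$ such that $2^j\le(u-1)L<2^{j+1}$.

To eliminate $\Gamma_L(1)$, which involves small lags, let $T_i=2v_{2^{i+1}}-v_{2^i}$. From (5.1) with $p=2$ and $p=4$,

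$$T_{i+1}-T_i=2\Gamma_L(2)+\Gamma_L(3),\qquad v_{2L}=\tfrac12(v_L+T_i). \tag{5.3}$$

Also $|T_0|=|v_1+2\Gamma_1(1)|\le3/2$.

Let $2^J\le n<2^{J+1}$, $\Delta=\sum_{j\le J}\delta_j$ and $v^*=\max(1,\max_{i\le J}v_{2^i})$. By (5.2) and the first identity in (5.3), $|T_i|\le3/2+6\Delta\sqrt{v^*}$ for $i\le J$. By the second identity and induction, $v^*$ satisfies the same bound. Hence $\sqrt{v^*}\le6(1+\Delta)$. The binary expansion of $n$ and Minkowski's inequality give

$$\sqrt{nv_n}\le\sum_{i\le J}2^{i/2}\sqrt{v^*}\le(2+\sqrt2)\sqrt{nv^*},$$

so that $v_n\le420(1+\Delta)^2$.

Assume now (C). In the rest of the proof, constants and rates of convergence depend only on $(\delta_j)$. The sequence $(v_n)$ is bounded. By (5.2) and (5.3), $T_i$ converges to a limit $v_\infty$, and then $v_{2^i}\to v_\infty$. Hence $\Gamma_L(1)=v_{2L}-v_L\to0$, while $\sup_{u\ge2}|\Gamma_L(u)|\to0$ by (5.2). So (5.1) yields $v_{p2^i}\to v_\infty$ for each fixed $p$.

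Finally fix $q$. Any $n\ge q$ can be written $pL+l$, where $L$ is a power of two, $q\le p<2q$ and $0\le l<L$. Minkowski's inequality gives $|\sqrt{nv_n}-\sqrt{pLv_{pL}}|\le C\sqrt L$, whence $|\sqrt{v_n}-\sqrt{v_{pL}}|\le C'q^{-1/2}$. Let $n$ and then $q$ tend to infinity. □

### 5.2. Application to kernel and projection estimators

For a real kernel $K$ in $\mathbb L^2(\mathbb R)$, and for a real orthonormal system $(\varphi_j)_{1\le j\le m}$ of $\mathbb L^2(\mathbb R)$, the estimators are respectively

$$f_n(x)=\frac1{nh}\sum_{k=1}^nK\Big(\frac{x-X_k}h\Big) \tag{5.4}$$

and

$$f_n=\sum_{j=1}^m\Big(\frac1n\sum_{k=1}^n\varphi_j(X_k)\Big)\varphi_j. \tag{5.5}$$

For a kernel, define

$$K^\#(t)=\operatorname*{ess\,sup}_{|u|\ge t}|\hat K(u)|^2,\qquad A(K)=\int_0^\infty K^\#(t)\,dt.$$

We say that $(\varphi_j)$ is a *Bernstein system with constant $B>0$* if there is an interval $J=\,]a,b]\cap\mathbb R$, possibly unbounded and of length at least $1/B$, with the following properties. The $\varphi_j$ vanish outside $J$ and are locally absolutely continuous on $J$, and every $g$ in their span satisfies $\int_J(g')^2\le B^2\int_Jg^2$.

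**Theorem 1.** *The following bounds hold for every stationary sequence with a marginal density.*

1. *If $f_n$ is given by (5.4), then $nh\int\mathrm{Var}(f_n(x))dx\le4A(K)V_n$.*
2. *If $f_n$ is given by (5.5) and the $\varphi_j$ belong to $BV_0$, then*
$$n\int\mathrm{Var}(f_n(x))dx\le V_n\sup_x\sum_{j=1}^m\|d\varphi_j\|\,|\varphi_j(x)|.$$
3. *If $f_n$ is given by (5.5) for a Bernstein system with constant $B$, then $n\int\mathrm{Var}(f_n(x))dx\le28BV_n$.*

*Remark 3.* If $K$ is integrable and of bounded variation, then $|\hat K(u)|\le\min(\|K\|_1,\|dK\|/|u|)$, so $A(K)\le2\|K\|_1\|dK\|$. The sinc kernel $\sin(x)/(\pi x)$, which Dedecker and Prieur had to exclude, has $A(K)=1$. Trigonometric polynomials of degree at most $m$ on $]0,1]$ have $B=2\pi m$. The first $m$ Hermite functions have $B=\sqrt{2m}$.

*Remark 4.* For β-mixing sequences, a bound $\sum_{j\le m}\varphi_j^2\le Cm$ is enough. Here some regularity of the system is needed. Consider the uniform chain $X_k=(X_{k-1}+\epsilon_k)/2$ driven by fair bits, for which $\beta(k)\le2^{-k}$. Take $m$ disjoint blocks of consecutive binary digits, of odd length $l$, and let $\varphi_j=\pm1$ record the majority in the $j$th block. This system is orthonormal and $\sum\varphi_j^2=m$ on $[0,1]$. Each step of the chain shifts the digits by one place. So, for fixed $n$ and $m$, $\mathbb P(\varphi_j(X_1)=\dots=\varphi_j(X_n))\to1$ as $l\to\infty$, and the integrated variance tends to $m$.

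*Proof of Theorem 1.* Let $\nu_n=n^{-1/2}\sum_{k=1}^n(\delta_{X_k}-P)$, so that $v_n=\mathbb E\int\nu_n(\psi_z)^2\pi(dz)$. Item 2 is Proposition 4 with $\pi$ the counting measure on $\{1,\dots,m\}$.

*Proof of 1.* As in Rio (2000), we use Plancherel's formula. With $w_n(u)=\mathbb E|\int e^{iux}\nu_n(dx)|^2$ and $\mu_n(du)=w_n(u/h)du$,

$$nh\int\mathrm{Var}(f_n(x))dx=\frac1{2\pi}\int|\hat K|^2d\mu_n. \tag{5.6}$$

We bound $w_n$ on average. For $B>0$, the family $\psi_z(x)=e^{-B(z-x)}\mathbb 1_{x\le z}$, with Lebesgue measure, is localized with constant $2/B$. Hence

$$\frac1{2\pi}\int\frac{w_n(u)}{B^2+u^2}\,du=v_n\le\frac{2V_n}B.$$

Restricting the integral to $[-B,B]$ and taking $B=t/h$, we obtain $\mu_n([-t,t])\le8\pi V_nt$ for all $t>0$. Integrating over level sets, we deduce that for every nonincreasing $\chi\ge0$,

$$\int\chi(|u|)\,\mu_n(du)\le8\pi V_n\int_0^\infty\chi(t)\,dt. \tag{5.7}$$

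Item 1 follows with $\chi=K^\#$.

*Proof of 3.* For $z$ in $J$, let $\psi_z(x)=e^{-B(z-x)}\mathbb 1_{a<x\le z}$, so that $\|d\psi_z\|=2$. Let $g$ be a unit vector of the span. Differentiating $z\mapsto e^{-B(z-x)}g(z)$ shows that

$$g(x)=\int_J(Bg(z)-g'(z))\psi_z(x)\,dz+g(b)\psi_b(x).$$

Here and below, terms involving $b$ are omitted if $b=\infty$. We have

$$\int_J(Bg-g')^2\le4B^2\qquad\text{and}\qquad g(b)^2\le\frac1{b-a}+2\int_J|gg'|\le3B.$$

By Fubini's theorem and the Cauchy–Schwarz inequality,

$$\sum_{j=1}^m\nu_n(\varphi_j)^2=\sup_g\nu_n(g)^2\le8B^2\int_J\nu_n(\psi_z)^2dz+6B\,\nu_n(\psi_b)^2.$$

Let $\pi$ be $8B^2$ times Lebesgue measure on $J$, plus a mass $6B$ at $b$. The family $(\psi_z)$ is then localized with constant $16B+12B$, and Proposition 4 applies. □

For $I=\mathbb R$ or $[0,1]$, let $\omega_q(f,t)_2$ be the $\mathbb L^2(I)$ modulus of smoothness of order $q$. The Besov space $\mathrm{Lip}^*(s,2,I)$ is defined by the norm

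$$\|f\|_{s,2,I}=\|f\|_2+\sup_{t>0}t^{-s}\omega_{[s]+1}(f,t)_2.$$

**Corollary 1.** *Assume* (C)*, let $s>0$, and take $1/h$ and $m$ of order $n^{1/(2s+1)}$. The MISE is $O(n^{-2s/(2s+1)})$ in each of the following cases.*

1. *$f$ belongs to $\mathrm{Lip}^*(s,2,\mathbb R)$, and $f_n$ is a kernel estimator with $A(K)<\infty$ and $|1-\hat K(u)|\le C|u|^q$ for some $q>s$.*
2. *$f$ is a density on $[0,1]$ belonging to $\mathrm{Lip}^*(s,2,[0,1])$, and $f_n$ is the projection estimator on piecewise polynomials of degree $[s]$ over $m$ equal cells.*
3. *$f$ is a density on $[0,1]$ with $\sum_{|j|>t}|\hat f(2\pi j)|^2=O(t^{-2s})$, and $f_n$ is the trigonometric estimator of degree $m$.*

*Moreover, Corollaries 1, 2 and 3 of Dedecker and Prieur (2005) hold with* (C) *in place of (1.1).*

*Proof.* Theorem 1 bounds the integrated variance by $C/(nh)$ or $Cm/n$, and the bias does not involve the dependence.

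In case 1, $\hat K$ is bounded and $\int_{|u|>t}|\hat f|^2=O(t^{-2s})$. The squared bias is therefore at most $C\int\min(1,|hu|^{2q})|\hat f(u)|^2du=O(h^{2s})$. In case 2 it is at most $C_s\|f\|_{s,2,[0,1]}^2m^{-2s}$ (DeVore and Lorentz (1993); see also (5.7) in Dedecker and Prieur (2005)). In case 3 the required bound is assumed. For the last assertion, keep the bias bounds of Dedecker and Prieur and use items 1 and 2 of Theorem 1. □

### 5.3. Exact asymptotic variance

**Theorem 2.** *Assume* (C)*. Then $\sigma^2=\sum_{k\in\mathbb Z}\mathbb P(X_0=X_k)$ is finite, and the following limits hold as $n\to\infty$.*

1. *If $A(K)<\infty$, $\hat K$ is almost everywhere continuous and $h=h_n\to0$, then the kernel estimator satisfies*
$$nh\int\mathrm{Var}(f_n(x))dx\to\sigma^2\int K^2.$$
2. *If $X_0$ takes its values in $[0,1]$ and $m=m_n\to\infty$, then the trigonometric estimator of degree $m$ satisfies*
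$$\frac n{2m+1}\int\mathrm{Var}(f_n(x))dx\to\sigma^2.$$

*Remark 5.* If ties have probability zero and $f$ is square integrable, the MISE of these estimators is thus equivalent to their MISE for iid data. The pairs $(X_0,X_k)$ need not have a density. The proof passes from smooth to discontinuous multipliers by positivity, as in the Tauberian argument of Karamata (1930).

*Proof of Theorem 2.* Let $g\ne0$ be real, even, $C^\infty$ and compactly supported, and let $G$ be the Schwartz function with $\hat G=g$. The family $\psi_z(x)=G((z-x)/h)$, with $\pi(dz)=dz/h$, is localized with constant $D=\|dG\|\,\|G\|_1$, whatever $h$. By (5.6), $v_n=\mu_n(g^2)/(2\pi)$.

Let $\kappa=G*G$ and let $X'$ be an independent copy of $X_0$. As $h\to0$,

$$\mathbb E\langle Y_0,Y_k\rangle=\mathbb E\,\kappa\Big(\frac{X_0-X_k}h\Big)-\mathbb E\,\kappa\Big(\frac{X_0-X'}h\Big)\to\kappa(0)\,\mathbb P(X_0=X_k). \tag{5.8}$$

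So for fixed $q$,

$$v_q\to\kappa(0)\sum_{|k|<q}\Big(1-\frac{|k|}q\Big)\mathbb P(X_0=X_k).$$

Since $v_q\le D\sup_nV_n$, monotone convergence shows that $\sigma^2<\infty$. By Proposition 4, $|v_n-v_q|\le D(\varepsilon_n+\varepsilon_q)$ uniformly in $h$. Letting $n$ and then $q$ tend to infinity, and using $2\pi\kappa(0)=\int g^2$, we get

$$\mu_n(g^2)\to\sigma^2\int g^2. \tag{5.9}$$

Every even test function is a difference of two such squares, and $\mu_n$ is positive and symmetric. Hence $\mu_n$ converges vaguely to $\sigma^2du$.

On $\{\epsilon\le|u|\le1/\epsilon\}$, the function $|\hat K|^2$ is essentially bounded and almost everywhere continuous, so its $\mu_n$-integral over this set converges. For the complement, apply (5.7) with $\chi=K^\#\mathbb 1_{]0,\epsilon]}$ and with $\chi=\min(K^\#,K^\#(1/\epsilon))$. Both bounds tend to zero with $\epsilon$, uniformly in $n$. Item 1 now follows from (5.6).

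For item 2, let $\mu_n$ instead give mass $w_n(2\pi j)/m$ to each point $j/m$, $j\in\mathbb Z$. By Poisson's formula,

$$G_m(x):=\frac1m\sum_jg(j/m)e^{2\pi ijx}=2\pi\sum_{l\in\mathbb Z}G(2\pi m(x+l)).$$

Over one period, the supremum and the variation of $G_m$ are $O(1)$, and its $\mathbb L^1$ norm is $O(1/m)$. So the family $\psi_z(x)=G_m(z-x)\mathbb 1_{]0,1]}(x)$, with $\pi(dz)=m\,dz$ on $[0,1]$, is localized with a constant independent of $m$. For this family $v_n=\mu_n(g^2)$.

The identity in (5.8) holds with $\kappa(x/h)$ replaced by $m^{-1}\sum_jg(j/m)^2e^{2\pi ijx}$. These functions are uniformly bounded. They tend to $\int g^2$ at $x=0$ and, by Poisson's formula again, to zero for $0<|x|<1$. We obtain (5.9) and vague convergence as before. Therefore

$$\frac nm\int\mathrm{Var}(f_n(x))dx=\mu_n([-1,1])\to2\sigma^2.\qquad\square$$

## 6. Optimality of the condition on α

Fix $s>0$ and $\rho>1$. Let $a=(a_k)_{k\ge1}$ be a nonincreasing sequence in $[0,1]$, and let

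$$\Lambda(x)=1+\sum_{1\le k\le x}\sqrt{a_k/k}.$$

Define the minimax risk

$$\mathcal R_n(a)=\inf_{\tilde f}\,\sup\,\mathbb E\int_0^1(\tilde f-f)^2.$$

The infimum is over all estimators based on $X_1,\dots,X_n$. The supremum is over all stationary sequences with values in $[0,1]$ such that $\|f\|_{s,2,[0,1]}\le\rho$ and $\alpha(k)\le a_k$ for all $k\ge1$. Define $\mathcal R_n'(a)$ in the same way, with the weaker constraint $\alpha(\sigma(X_0),X_k)\le a_k$.

**Theorem 3.**

1. *There are positive constants $c$ and $C$, depending only on $s$ and $\rho$, such that for all $n\ge1$,*
$$c\Big(\frac{\Lambda(n^{1/(2s+2)})^2}n\Big)^{\frac{2s}{2s+1}}\le\mathcal R_n(a)\le C\Big(\frac{\Lambda(n)^2}n\Big)^{\frac{2s}{2s+1}}. \tag{6.1}$$
*In particular, $\mathcal R_n(a)=O(n^{-2s/(2s+1)})$ if and only if $\sum\sqrt{a_k/k}<\infty$.*
2. *Assume that $\sum\sqrt{a_k/k}=\infty$. For every density $f$, there is a stationary sequence with marginal density $f$ and $\alpha(k)\le a_k$ for all $k$, such that $nh\int\mathrm{Var}(f_n(x))dx\to\infty$ for every nonzero kernel in $\mathbb L^2$ and every $h=h_n\to0$.*
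3. *$\mathcal R_n'(a)=O(n^{-2s/(2s+1)})$ if and only if $\sum\sqrt{a_k}<\infty$.*

*Remark 6.* The two sides of (6.1) have the same order when $\Lambda(x^2)=O(\Lambda(x))$; we do not claim the exact rate in other cases. For instance, let $a_k=k^{-1}(1+\log k)^{-\gamma}$ with $0\le\gamma<2$. Then

$$\mathcal R_n(a)\asymp\big(n^{-1}(\log n)^{2-\gamma}\big)^{2s/(2s+1)}.$$

For $1<\gamma<2$ the coefficients are summable, and yet no estimator has the iid rate.

The sequences used for the lower bound in (6.1) satisfy $f\le3/2$ and $\tau(k)\le\alpha(k)$. So case 2 of Proposition 2 is sharp in the same sense.

### 6.1. A hierarchical construction

Let $R$ be a nonnegative integer or $\infty$. For the integers $0\le r\le R$, let $1=L_0<L_1<\cdots$ and $1=M_0\le M_1\le\cdots$ be powers of two. If $R=\infty$, assume that $M_r\to\infty$.

The *$r$-cells* are the intervals $](i-1)/M_r,i/M_r]$, $1\le i\le M_r$. Let $\theta$ be a 2-adic integer with independent fair digits, so that $\theta$ is uniform modulo each $L_r$. The *$r$-windows* are the sets of $L_r$ consecutive integers whose first element is congruent to $\theta$ modulo $L_r$. Let $W_r(k)$ be the $r$-window containing $k$.

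A *site of level $r$* is a pair $(W,I)$ made of an $r$-window and an $r$-cell. Given $\theta$, attach independent variables $\xi(W,I)$ to the sites as follows.

- At a level $r<R$, $\xi(W,I)$ is uniform among the $(r+1)$-cells contained in $I$.
- At level $R<\infty$, $\xi(W,I)$ is a point with density $M_Rf\mathbb 1_I$. Here $f$ is a given density that puts mass $1/M_R$ on each $R$-cell.

Define

$$I_0(k)=\,]0,1],\qquad I_{r+1}(k)=\xi(W_r(k),I_r(k))\quad\text{for }r<R.$$

If $R<\infty$, let $X_k=\xi(W_R(k),I_R(k))$. If $R=\infty$, let $X_k$ be the point to which the cells $I_r(k)$ shrink, and put $f=\mathbb 1_{[0,1]}$. We say that time $k$ *uses* the sites $(W_r(k),I_r(k))$.

Given $\theta$, each $I_r(k)$ is uniform among the $r$-cells, and $X_k$ has density $f$. The sequence is stationary because $\theta+1$ has the law of $\theta$.

For $r\ge1$, the cell $I_r(k)$ depends only on sites of level less than $r$ whose windows lie in $W_{r-1}(k)$. Hence, given $\theta$,

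$$\text{the families }(I_r(k))_{k\in W},\ W\text{ an }(r-1)\text{-window, are independent.} \tag{6.2}$$

Let $p_r$ be the probability, given $\theta$, that a given site of level $r$ is used. By symmetry it depends only on $r$. Put $t_r=L_r/(M_rp_r)$. This is the mean number of times that a site of level $r$ is used, given that it is used. We have $t_0=1$, and $t_r\le L_r$ because $p_r\ge1/M_r$.

**Lemma 2.** *For $r\ge1$,*

$$p_r\le\min\Big(1,\frac{L_r}{t_{r-1}M_r}\Big),\qquad t_r\ge t_{r-1}+\frac{L_r}{4M_r}. \tag{6.3}$$

*For $k\ge1$,*

$$\alpha(k)\le\sum_{r:\,L_r>k}\frac{p_r}{M_r},\qquad\alpha(\sigma(X_0),X_k)\le\sum_{r:\,L_r>k}\frac1{M_r^2}. \tag{6.4}$$

*Proof.* We work conditionally on $\theta$. Let $\ell=L_r/L_{r-1}\ge2$ and $x=L_r/(t_{r-1}M_r)$. A given $r$-cell is visited during a given $(r-1)$-window with probability $p_{r-1}M_{r-1}/M_r=x/\ell$. By (6.2),

$$p_r=1-(1-x/\ell)^\ell\le\min(1,x).$$

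If $x\le2$, Bernoulli's inequality gives $(1-x/\ell)^\ell\ge(1-x/2)^2$, so $p_r\le x(1-x/4)\le x/(1+x/4)$. If $x>2$, then $p_r\le1\le x/(1+x/4)$. Since $t_r=t_{r-1}x/p_r$, this proves (6.3).

We prove (6.4) by coupling. Let $\mathcal U$ be the set of sites used by the times $i\le0$, and let $\xi'$ be an independent copy of $\xi$. Define

$$(\tilde\xi,\xi^*)=(\xi,\xi')\ \text{ on }\mathcal U,\qquad(\tilde\xi,\xi^*)=(\xi',\xi)\ \text{ outside }\mathcal U.$$

Whether a site belongs to $\mathcal U$ is decided by the variables of lower level. By induction on the level, $(\tilde\xi,\xi^*)$ therefore has the law of $(\xi,\xi')$. The past $(X_i)_{i\le0}$ is the same whether it is computed from $\xi$ or from $\tilde\xi$. So the variable $X_k^*$ computed from $\xi^*$ has density $f$ conditionally on $\theta$ and the past. It follows that

$$\|F_{X_k|\mathcal M_0}(t)-F(t)\|_1\le\mathbb E|\mathbb 1_{X_k\le t}-\mathbb 1_{X_k^*\le t}|.$$

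Fix $t$ in $]0,1]$ and suppose that the two indicators differ. Then time $k$ uses a site of $\mathcal U$, for otherwise $X_k=X_k^*$. Let $r$ be the lowest level of such a site. Its window contains $k$ and a nonpositive time, so $L_r>k$, and in particular $r\ge1$.

Almost surely both $X_k$ and $X_k^*$ lie in $I_r(k)$, which must therefore be the $r$-cell $I$ containing $t$. Moreover $I_r(i)=I$ for some $i\le0$ in $W_r(k)$. This time $i$ is not in $W_{r-1}(k)$, since otherwise $i$ and $k$ would use the same site of level $r-1$.

By (6.2), the probability that $I_r(k)=I$ and that $I$ is visited during $W_r(k)\setminus W_{r-1}(k)$ is at most $p_r/M_r$. Summing over $r$ gives the first bound in (6.4).

For the second bound, let $\mathcal U$ be the set of sites used by time $0$ alone. Then $i=0$, and the last probability is replaced by at most $M_r^{-2}$. □

### 6.2. A lower bound for all estimators

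**Lemma 3.** *Assume that $R<\infty$ and $L_R\le n$. Over the sequences of Section 6.1 with $\|f\|_{s,2,[0,1]}\le\rho$, the maximal MISE of any estimator is at least*

$$c\big(M_R+(n/t_R)^{1/(2s+1)}\big)^{-2s},$$

*where $c>0$ depends only on $s$ and $\rho$.*

*Proof.* We use Assouad's method (see Tsybakov (2009), Chapter 2). Let $m$ be the smallest multiple of $M_R$ such that $m^{2s+1}\ge n/t_R$. Fix a $C^\infty$ function $g$ with compact support in $]0,1[$, such that $\int g=0$ and $\int g^2=1$. For $\epsilon$ in $\{-1,1\}^m$, define on $[0,1]$

$$f_\epsilon(x)=1+\eta m^{-s}\sum_{i=1}^m\epsilon_i\,g(mx-i+1).$$

With $q=[s]+1$, we have $\omega_q(f_\epsilon,t)_2\le C\eta m^{-s}\min(1,(mt)^q)\le C\eta t^s$. So we can choose $\eta=\eta(s,\rho)>0$ such that

$$|f_\epsilon-1|\le\tfrac12,\qquad\|f_\epsilon\|_{s,2,[0,1]}\le\rho,\qquad24\eta^2\le\tfrac12.$$

Each $f_\epsilon$ puts mass $1/M_R$ on each $R$-cell.

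Enlarge the observation to $\theta$, all variables of level less than $R$, and the variables at the sites of level $R$ used by the times $1,\dots,n$. Only the conditional law of the last group depends on $\epsilon$.

Let $\epsilon$ and $\epsilon'$ differ in one coordinate. Then $f_\epsilon$ and $f_{\epsilon'}$ differ within a single $R$-cell $I$. At most $3n/L_R$ windows of level $R$ meet $\{1,\dots,n\}$. So the expected number of observed sites $(W,I)$ of level $R$ is at most $3np_R/L_R=3n/(t_RM_R)$. Each of them contributes to the Kullback divergence at most

$$M_R\int\frac{(f_\epsilon-f_{\epsilon'})^2}{f_{\epsilon'}}\le8M_R\eta^2m^{-2s-1}.$$

The divergence between the two laws is thus at most $24\eta^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Given an estimator, guess each $\epsilon_i$ by the sign that fits it best in $\mathbb L^2(](i-1)/m,i/m])$. Under the uniform prior on $\epsilon$, each guess is wrong with probability at least $1/4$, and each wrong guess costs at least $\eta^2m^{-2s-1}$. The maximal risk is at least $\eta^2m^{-2s}/4$, and $m\le M_R+(n/t_R)^{1/(2s+1)}$. □

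### 6.3. Proof of Theorem 3

*Upper bounds.* If $\alpha(k)\le a_k$, then $V_n\le1680\,\Lambda(n)^2$ by (3.1). The estimator in case 2 of Corollary 1 therefore has risk at most $C(m^{-2s}+m\Lambda(n)^2/n)$. Take $m=\lceil(n/\Lambda(n)^2)^{1/(2s+1)}\rceil$. Since $\Lambda(n)^2\le9n$, this gives the upper bound in (6.1).

If $\alpha(\sigma(X_0),X_k)\le a_k$, then $V_n\le1+2\sum\sqrt{2a_k}$ by (3.1). This proves sufficiency in item 3.

*Choice of the windows.* Let $N$ be a positive integer or $\infty$. When $N=\infty$ we assume that $a_k\to0$. This is no restriction in items 2 and 3: otherwise replace $a_k$ by $\min(a_k,1/k)$, for which both series still diverge.

Let $i^*$ be the least $i\ge1$ with $4^i\ge N$, with $i^*=\infty$ if $N=\infty$. For the integers $1\le i\le i^*$, let $n_i$ be the number of $k\le N$ such that $a_k\ge4^{-i}$. Let $\ell_i$ be the largest power of two not exceeding $\max(n_i,1)$.

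Let $L_1<L_2<\cdots$ be the distinct values larger than 1 taken by $(\ell_i)$, and let $R$ be their number. Put $b_r=4^{-i}$, where $i$ is the first index with $\ell_i=L_r$, and $L_0=b_0=1$. For $r\ge1$ we have

$$L_r\le N,\qquad\frac1{4N}\le b_r\le\frac{b_{r-1}}4,\qquad b_r\le a_{L_r}.$$

Hence, for $k\ge1$,

$$\sum_{r:\,L_r>k}b_r\le\tfrac43a_k. \tag{6.5}$$

For $k\le N$ we also have

$$\sqrt{a_k}\le2^{-i^*}+\sum_{i\le i^*}2^{1-i}\mathbb 1_{k<2\ell_i}. \tag{6.6}$$

Put $e_r=\sqrt{b_rL_r}$ and $u_r=1+e_1+\dots+e_r$. Multiplying (6.6) by $k^{-1/2}$ and summing over $k\le N$, we get

$$\Lambda(N)\le3+4\sqrt2\sum_{i\le i^*}2^{-i}\sqrt{\ell_i}\le3+4\sqrt2\Big(1+2\sum_{r\ge1}e_r\Big)\le12u_R. \tag{6.7}$$

*Choice of the cells.* Let $y_r=u_r\sqrt{b_r/L_r}$. Then $y_0=1$ and $y_r=u_{r-1}\sqrt{b_r/L_r}+b_r$, so

$$b_r\le y_r\le\big(8^{-1/2}+4^{-1}\big)y_{r-1}.$$

For $r\ge1$, let $M_r$ be the power of two in $[128/y_r,256/y_r[$. The sequence $(M_r)$ is nondecreasing, it tends to infinity if $R=\infty$, and $M_r\le1024N$.

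We have $L_r/M_r\ge u_re_r/256\ge(u_r^2-u_{r-1}^2)/512$. So (6.3) gives

$$t_r\ge u_r^2/2048. \tag{6.8}$$

We claim that $p_r/M_r\le b_r/2$ for $r\ge1$. If $e_r\ge u_r/2$, then

$$\frac1{M_r}\le\frac{u_rb_r}{128\,e_r}\le\frac{b_r}{64}.$$

Otherwise $u_{r-1}\ge u_r/2$, and (6.3) and (6.8) give

$$\frac{p_r}{M_r}\le\frac{L_r}{t_{r-1}M_r^2}\le\frac{8192}{u_r^2}\cdot\frac{u_r^2b_r}{128^2}=\frac{b_r}2.$$

By (6.4) and (6.5), every sequence built with these parameters satisfies $\alpha(k)\le a_k$ for all $k\ge1$.

*Proof of 1.* Take $N=[n^{1/(2s+2)}]$. Since $t_R\le L_R\le N$, we have

$$(n/t_R)^{1/(2s+1)}\ge N\ge M_R/1024.$$

Lemma 3 gives $\mathcal R_n(a)\ge c(t_R/n)^{2s/(2s+1)}$. The lower bound in (6.1) follows from (6.7) and (6.8).

*Proof of 2.* Take $N=\infty$. By (6.7) and (6.8), $R=\infty$ and $t_r\to\infty$.

Two times that use the same site carry the same value. Let $S$ be the number of times that use a given site of level $r$. Then $\mathbb E(S^2)\ge(\mathbb ES)^2/p_r=L_r^2/(M_r^2p_r)$. Since the position of $0$ in its $r$-window is uniform,

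$$\sum_{k\in\mathbb Z}\mathbb P(X_0=X_k)\ge\frac{M_r}{L_r}\,\mathbb E(S^2)\ge t_r.$$

This series therefore diverges.

Next fix $k\ne0$, and let $r$ be the first level at which $W_r(0)=W_r(k)$. This level is almost surely finite. Given $\theta$ and the variables of level at least $r$, the cells $I_r(0)$ and $I_r(k)$ are independent and uniform, and $X_0$ and $X_k$ are the same function of them. So $X_0$ and $X_k$ are conditionally iid, and $\mathrm{Cov}(g(X_0),g(X_k))\ge0$ for every square integrable $g$.

These two properties, and the bound on $\alpha(k)$, are preserved when we apply to each $X_k$ the quantile function of the prescribed density. For the resulting sequence,

$$nh\int\mathrm{Var}(f_n(x))dx=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\frac1h\int\mathrm{Cov}\Big(K\Big(\frac{x-X_0}h\Big),K\Big(\frac{x-X_k}h\Big)\Big)dx.$$

Every term is nonnegative. The function $\kappa(t)=\int K(x)K(x+t)dx$ is continuous and vanishes at infinity. So, as in (5.8), the $k$th term tends to $\mathbb P(X_0=X_k)\int K^2$. Fatou's lemma shows that the sum tends to infinity.

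*Proof of 3.* Assume that $\sum\sqrt{a_k}=\infty$. Take the windows corresponding to $N=\infty$, but now let $M_r=2b_r^{-1/2}$ for $r\ge1$. By (6.4) and (6.5), $\alpha(\sigma(X_0),X_k)\le a_k$. This remains true if the construction is stopped at any finite level.

Summing (6.6) over $k$ gives $\sum\sqrt{a_k}\le4+8\sum_{r\ge1}L_r\sqrt{b_r}$. So, by (6.3),

$$t_r\ge\frac18\sum_{i=1}^rL_i\sqrt{b_i}\to\infty.$$

Stop the construction at level $r$ and apply Lemma 3. We obtain

$$\liminf_{n\to\infty}n^{2s/(2s+1)}\mathcal R_n'(a)\ge c\,t_r^{2s/(2s+1)}.$$

Since $r$ is arbitrary, the left-hand side is infinite. □

## References

1. Ammous, S., Dedecker, J., Duval, C.: Adaptive directional estimator of the density in $\mathbb R^d$ for independent and mixing sequences. arXiv:2305.13572 (2023)
2. Dedecker, J., Merlevède, F.: Density estimation for $\tilde\beta$-dependent sequences. Electron. J. Stat. **11**, 981–1021 (2017)
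3. Dedecker, J., Prieur, C.: New dependence coefficients. Examples and applications to statistics. Probab. Theory Relat. Fields **132**, 203–236 (2005)
4. DeVore, R.A., Lorentz, G.G.: Constructive approximation. Springer, Berlin, 1993
5. Karamata, J.: Über die Hardy-Littlewoodschen Umkehrungen des Abelschen Stetigkeitssatzes. Math. Z. **32**, 319–320 (1930)
6. Lerasle, M.: Adaptive density estimation of stationary β-mixing and τ-mixing processes. Math. Methods Statist. **18**, 59–83 (2009)
7. Maxwell, M., Woodroofe, M.: Central limit theorems for additive functionals of Markov chains. Ann. Probab. **28**, 713–724 (2000)
8. Nessyahu, H., Tadmor, E.: The convergence rate of approximate solutions for nonlinear scalar conservation laws. SIAM J. Numer. Anal. **29**, 1505–1519 (1992)
9. Peligrad, M., Utev, S.: A new maximal inequality and invariance principle for stationary sequences. Ann. Probab. **33**, 798–815 (2005)
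10. Rio, E.: Théorie asymptotique des processus aléatoires faiblement dépendants. Mathématiques & Applications **31**, Springer, Berlin, 2000
11. Tsybakov, A.B.: Introduction to nonparametric estimation. Springer, New York, 2009
12. Viennet, G.: Inequalities for absolutely regular sequences: application to density estimation. Probab. Theory Relat. Fields **107**, 467–492 (1997)
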